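\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\Supp}{\mathrm{Supp}}
\newcommand{\CVNRD}{\mathrm{CVNRD}}
\newcommand{\US}{\mathrm{US}}
\newcommand{\RS}{\mathrm{RS}}
\newcommand{\calX}{\mathcal{X}}

\title{Sparsifying Real-Valued Codes:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sparsifier of a code $C\subseteq\R_{\ge0}^m$ is a reweighted set of coordinates that preserves the weight of every codeword up to a factor $1\pm\eps$. The main theorem of Khanna, Putterman, and Sudan (2026) bounds sparsifier size from above, and the size of unbiased random sparsifiers from below, in terms of \emph{continuous-valued non-redundancy} ($\CVNRD$). We give a short proof of this theorem, with one necessary correction.

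The correction concerns positive entries of negligible size. We exhibit a code with $\CVNRD=O(\sqrt m)$ whose $(1\pm\frac1{10})$-sparsifiers all need more than $m/2$ coordinates, so the upper bound is false as originally stated. We prove it for \emph{every} code once the definition lets negligible entries count as a single level. We also prove it with the \emph{original} definition whenever the nonzero entries of each codeword are within a quasi-polynomial factor of one another. The lower bound is proved for every code under both definitions.

The sparsifier splits the coordinates into $O(\log m)$ parts and samples uniformly from each part, in one round. Its analysis consists of two combinatorial lemmas and an integration over level sets. The only outside tools are the binary Sauer--Shelah lemma and a Chernoff bound. The argument also improves the parameters of both bounds.
\end{abstract}

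\section{Introduction}

A \emph{real-valued code} is any set $C\subseteq\R_{\ge0}^m$, and the \emph{weight} of a codeword $c$ is $\wt(c)=\sum_j c_j$. A \emph{$(1\pm\eps)$-sparsifier} of $C$ is a vector $w\in\R_{\ge0}^m$ such that
\[
\langle w,c\rangle\in(1\pm\eps)\,\wt(c)\qquad\text{for every }c\in C,
\]
and its \emph{size} is $|\Supp(w)|$. In this paper we give a short proof that a code has a small sparsifier unless it contains a large, approximately block-diagonal obstruction.

\subsection{Background}

Cut sparsifiers~\cite{BK96} and spectral sparsifiers~\cite{ST11} of graphs are both sparsifiers of codes whose coordinates are the edges. In the first case the codewords are the indicators of cuts. In the second they are the vectors $((x_u-x_v)^2)_{uv\in E}$ for $x\in\R^V$.

\paragraph{Boolean Codes.}
Code sparsification was introduced for linear codes in~\cite{KPS24}. Brakensiek and Guruswami~\cite{BG25} showed that every $C\subseteq\{0,1\}^m$ has a sparsifier of size nearly linear in its \emph{non-redundancy}, the order of its largest identity submatrix. Lovett, Meka, and Wang~\cite{LMW26} simplified this proof and sharpened the bound. Brakensiek, Guruswami, and Putterman~\cite{BGP26} did the same for the related bound in terms of chain length.

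\paragraph{Real-Valued Codes.}
Over the reals there are further obstructions: the code $\{1,2\}^m$ has no zero entries, yet it has no small sparsifier for small constant $\eps$. Khanna, Putterman, and Sudan~\cite{KPS26} combined the two kinds of obstruction into one parameter, $\CVNRD$, and related it to the sparsifiability of arbitrary codes. To our knowledge theirs is the only argument for this result.

That argument is long. It halves the code recursively, and in each round it analyzes auxiliary codes indexed by a scale, a multiplicity, and a shift of the bucket boundaries. The covering theorem of~\cite{ABCH97} supplies fat-shattered sets. A sequence of transformations, using the Sauer--Shelah and Natarajan lemmas several times, then turns these sets into an obstruction. We show that most of these steps can be dropped.

\subsection{Our Contributions}

We first recall the quantities studied in~\cite{KPS26}. Throughout, $m\ge2$, logarithms are in base $2$, and $C$ contains a nonzero word. As in~\cite{KPS26}, codes are taken to be closed under multiplication by positive scalars, which does not change their sparsifiers.

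\begin{definition}
A \emph{$(1\pm\eps)$ random sparsifier} of a code of length $m$ is a random $w\in\R_{\ge0}^m$ that has $\E w_j=1$ for all $j$ and is a $(1\pm\eps)$-sparsifier with probability at least $1-1/m$. Its size is $\E|\Supp(w)|$. We write $\US(C,\eps)$ for the maximum, over $S\subseteq[m]$, of the optimal size of a $(1\pm\eps)$-sparsifier of the restriction $C|_S$. We write $\RS(C,\eps)$ for the same quantity with random sparsifiers.
\end{definition}

The next definition is that of~\cite[Definition 1.5]{KPS26} with one added parameter, a \emph{cutoff} $\theta$.

\begin{definition}\label{def:cvnrd}
Let $\eta,\chi,\rho\in(0,1]$ and $\theta\in[0,1]$. A \emph{witness} consists of disjoint nonempty \emph{blocks} $A_1,\dots,A_p\subseteq[m]$, subcodes $C_1,\dots,C_p\subseteq C$, and levels $b_1,\dots,b_p>0$ such that, for every $i$:
\begin{enumerate}
\item \emph{(Singletons)} If $A_i=\{j\}$, then $C_i$ consists of one word $c$, and $b_i=c_j$.
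\item \emph{(Shattering)} If $|A_i|\ge2$, there is a low level $0\le a_i<(1-\eta)b_i$ with the following property. For each $B\subseteq A_i$, some $c\in C_i$ is low on $B$ and high on $A_i\setminus B$. Here an entry is \emph{high} if it lies in $[b_i,(1+\eta\chi)b_i]$, and \emph{low} if it lies in
\[
[a_i,(1+\eta\chi)a_i]\quad\text{when }a_i>\theta b_i,
\qquad\qquad
[0,(1+\eta\chi)a_i]\quad\text{when }a_i\le\theta b_i.
\]
\item \emph{(Off-block sum)} For each $c\in C_i$, the entries of $c$ on the other blocks sum to at most $\rho b_i|A_i|$.
\item \emph{(Off-block entries)} For each $c\in C_i$, every entry of $c$ on the other blocks is at most $\rho b_i$.
\end{enumerate}
We let $\CVNRD_\theta(C,\eta,\chi,\rho)$ be the largest size $\sum_i|A_i|$ of a witness.
\end{definition}

The original parameter is exactly $\CVNRD=\CVNRD_0$. A small positive cutoff, such as $\theta=m^{-3}$, changes one thing: low entries that are negligible next to $b_i$ no longer have to be multiplicatively close to one another.

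With $\eps'=\eps^4/(10^{13}\log^8m)$, the main theorem of~\cite[Theorem 1.1]{KPS26} asserts that
\begin{align}
\US(C,\eps)&\le\min_{\chi,\rho\in(0,1]}O\left(\frac{\CVNRD(C,\eps',\chi,\rho)}{\chi^6\rho}\cdot\mathrm{poly}(\log m,\eps^{-1})\right),\label{eq:kpsupper}\\
\RS(C,\eps)&\ge\Omega\left(\eps\cdot\CVNRD\left(C,10\eps,\frac1{100\log^2m},\frac{\eps}{100\log^2m}\right)\right).\label{eq:kpslower}
\end{align}
Without a cutoff, the first of these bounds fails.

\begin{proposition}\label{prop:counter}
For every $m=r^2$ with $r\ge4$ an integer, there is a code $C\subseteq\R_{\ge0}^m$ such that $\US(C,1/10)>m/2$, while $\CVNRD_0(C,\eta,\chi,\rho)\le4\sqrt m+3$ for all $\eta,\chi,\rho\in(0,1]$.
\end{proposition}

The gap in~\cite{KPS26} is in Claim 6.14, where the entries range over $[0,m^3]$ but only $[1,m^3]$ is divided into multiplicative buckets. The cutoff supplies the missing bucket. Our main result is the following.

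\begin{theorem}\label{thm:main}
Let $C\subseteq\R_{\ge0}^m$ and $\eps\in(0,1)$.
\begin{enumerate}
\item For all $0<\eta\le\eps/10$ and all $\chi,\rho,\theta\in(0,1]$,
\[
\max\{\US(C,\eps),\RS(C,\eps)\}=O\left(\CVNRD_\theta(C,\eta,\chi,\rho)\cdot\frac{\log^8(m/\theta)}{\eta^4\chi^2\rho}\right).
\]
\item If every nonzero entry of each codeword is at least $\theta$ times the largest entry of that codeword, then the same bound holds with $\CVNRD_0$ in place of $\CVNRD_\theta$.
\item If $\eps\le1/10$, then for all $0<\chi\le1/20$, $0<\rho\le\eps/8$, and $\theta\in[0,1]$,
\[
\RS(C,\eps)\ge\tfrac18\,\CVNRD_\theta(C,10\eps,\chi,\rho).
\]
\end{enumerate}
\end{theorem}

Taking $\eta=\eps'$ and $\theta=m^{-3}$ in part 1 gives \eqref{eq:kpsupper} for every code under the corrected definition. Any cutoff $\theta\ge2^{-\mathrm{polylog}(m)}$ works as well. Part 2 gives \eqref{eq:kpsupper} exactly as stated whenever the nonzero entries of each codeword span a quasi-polynomial range. Part 3 with $\theta=0$ gives \eqref{eq:kpslower} for every code; the condition $\eps\le1/10$ is the range in which its right-hand side is defined.

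The corrected parameter does the same job as the original. By part 3 it is still an obstruction to random sparsification. Moreover, the cycle argument behind the graph and hypergraph applications in~\cite{KPS26} uses only the upper end of the low window, as a footnote in their Section 9.4 observes.

Theorem~\ref{thm:main} also has better parameters. The separation $\eps'$ can be raised to $\eps/10$, the factor $\chi^{-6}$ becomes $\chi^{-2}$, and the lower bound no longer loses a factor $\eps$. For Boolean codes, the specialized bounds of~\cite{BG25,LMW26} remain sharper.

\subsection{Technical Overview}

We scale every codeword to weight $1$ and round its entries to one fine geometric grid. A \emph{cube} is, roughly, a set $A$ on which the rounded code contains $\{a,b\}^A$ for two separated grid values $a<b$. Its \emph{mass} is $b|A|$. Since the grid is fine, a cube already has the narrow windows that Definition~\ref{def:cvnrd} demands. Measuring cubes by mass lets us treat all scales and block sizes together.

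\paragraph{Heavy Cubes Cover Few Coordinates.}
Disjoint cubes of mass at least $\mu$ contain a witness on roughly a $\rho\mu/\log m$ fraction of their coordinates (Lemma~\ref{lem:packing}). The idea of subsampling blocks, fixing the off-block pattern by pigeonhole, and applying Sauer--Shelah is from~\cite[Section 3]{KPS26}. We need it only once, and a single deletion replaces the two greedy passes used there. Peeling heavy cubes then splits $[m]$ into $O(\log m)$ parts, each containing only light cubes. This is analogous to grouping edges by strength in~\cite{BK96}.

\paragraph{Light Cubes Allow Few Level Sets.}
Inside a part, for each threshold $t$, we find a small family that contains, for every rounded word $f$, a set between $\{f\ge t\}$ and $\{f\ge(1-\eta)t\}$ (Lemma~\ref{lem:sandwich}). We reveal an entry of $f$ whenever doing so halves the number of sets shattered by some pair of grid values. This adapts the disambiguation argument of Alon, Hanneke, Holzman, and Moran~\cite[Theorem 12]{AHHM21} for partial concept classes, which rests on the counting inequality in Pajor's proof of Sauer--Shelah~\cite{Paj85}. Partial classes have been used for additive approximation of real-valued functions in~\cite{Lon01,AMMSW26,AHMW26}. Our variation is to keep a separate count for every pair of grid values. This removes the need for fat-shattering, and with it all the work of converting fat-shattered sets into two-level blocks.

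\paragraph{Sampling Once.}
We draw the same number of uniform samples from each part. A union bound shows that the sample measures every set in these families accurately. Integrating over $t$ then recovers the weight of every codeword.

\section{Preliminaries}

\subsection{Notation}

For $u\in\R_{\ge0}^m$ and $X\subseteq[m]$, write $u(X)=\sum_{j\in X}u_j$. For a vector $f$, let $\{f\ge t\}$ be the set of its coordinates $j$ with $f_j\ge t$. We often use that a set of size $M$ has at most $(M+1)^h$ subsets of size at most $h$, for any real $h\ge0$.

\subsection{Shattering and Sauer--Shelah}

For $a\ne b$, a set of vectors $G$ \emph{$(a,b)$-shatters} $A$ if $\{a,b\}^A\subseteq G|_A$. The empty set is shattered exactly when $G$ is nonempty.

\begin{lemma}[Sauer--Shelah~\cite{Sau72,She72}]\label{lem:sauer}
If $G\subseteq\{a,b\}^n$ shatters no set of size greater than $d$, then $|G|\le\sum_{i\le d}\binom ni$. In particular, if $|G|\ge2^{0.49n}$, then $G$ shatters a set of size at least $n/10$.
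\end{lemma}

The second assertion follows from the entropy bound $\sum_{i\le n/10}\binom ni\le2^{0.47n}$.

\subsection{Concentration Bound}

\begin{lemma}[Chernoff]\label{lem:chernoff}
If $Z$ is binomial with mean $\nu$, then for all $\eta\in(0,1]$ and $z>0$,
\[
\Pr\big[|Z-\nu|>\eta(\nu+z)\big]\le2e^{-\eta^2z/3}.
\]
\end{lemma}

This follows by putting $x=\eta(\nu+z)$ in the standard bound $\Pr[|Z-\nu|>x]\le2e^{-x^2/(2\nu+2x/3)}$.

\section{Warm-Up: Lower Bounding Random Sparsifiers}

As in~\cite{KPS26}, we test the sparsifier on a word that is high exactly on the sampled coordinates of a block. We compare it with the all-high word, which does not depend on the sample.

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 3]
Take a largest witness and let $S$ be the union of its blocks. If $|S|=1$, the claim holds because any random sparsifier of $C$ is nonzero with probability at least $1/2$. Otherwise, let $w$ be a random sparsifier of $C|_S$, so that $w$ succeeds with probability at least $1/2$. Fix a block $A$ of size $n$ and level $b$, and put $T=A\cap\Supp(w)$. We show that $|T|>n/2$ with probability at least $1/4$. Summing $\E|T|\ge n/8$ over the blocks then finishes the proof.

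Fix a word $h$ in the block's subcode that is high on all of $A$ (the unique word, if $n=1$). By unbiasedness, $\sum_{j\in S\setminus A}w_jh_j$ has expectation at most $\rho bn\le\eps bn/8$. By Markov's inequality, with probability at least $1/4$ this sum is at most $\eps bn/2$ and $w$ also succeeds. Assume both events occur. Since $10\eps\chi\le\eps/2$, accuracy on $h$ gives
\[
(1+\eps/2)\,b\,w(A)\ge(1-\eps)bn-\eps bn/2,
\qquad\text{and so}\qquad w(A)\ge(1-2\eps)n.
\]
In particular $T\ne\emptyset$, which settles the case $n=1$.

Suppose that $n\ge2$ and $|T|\le n/2$. Take a word $c$ in the subcode that is high on $T$ and low on $A\setminus T$. Then $\langle w,c|_S\rangle\ge b\,w(A)\ge(1-2\eps)bn$, whereas
\[
c(S)\le(1+\eps/2)(1-5\eps)bn+\eps bn/8\le(1-4\eps)bn.
\]
Since $(1+\eps)(1-4\eps)<1-2\eps$, this contradicts the accuracy of $w$ on $c$.
\end{proof}

\section{Sparsifying Real-Valued Codes in One Round}

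We prove parts 1 and 2 of Theorem~\ref{thm:main} together. Let $K\ge1$ be an upper bound on $\CVNRD_\theta(C,\eta,\chi,\rho)$ in part 1, and on $\CVNRD_0(C,\eta,\chi,\rho)$ in part 2. We construct a random sparsifier of $C$ whose support \emph{always} has size $O(K\log^8(m/\theta)/(\eta^4\chi^2\rho))$.

This bounds both $\US$ and $\RS$. Indeed, the bound $K$ and the hypothesis of part 2 pass to every restriction $C|_S$, and restrictions to one coordinate are trivial. We may assume that $\eta\chi\ge1/m$, since otherwise the all-ones vector $\mathbf 1$ is small enough.

\subsection{Rounding the Code}

Set
\[
\gamma=\frac{\theta}{m^3},\qquad L=\log\frac1\gamma,\qquad D=\frac{10^4KL}{\rho}.
\]
The grid $\Gamma$ consists of $0$ and those numbers $\gamma(1+\eta\chi)^i$, $i=0,1,2,\dots$, that are at most $1$. Let $k=|\Gamma|$. Using $\log(1+\eta\chi)\ge\eta\chi\ge1/m$ and $m^3\le2^L$, we have
\begin{equation}\label{eq:params}
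k\le\frac{2L}{\eta\chi},\qquad m+1\le2^L,\qquad mk+1\le2^{2L},\qquad 2m\gamma\le\eta.
\end{equation}
For $c\in C$ of weight $1$, obtain $\bar c$ by rounding each entry down to $\Gamma$. Thus
\begin{equation}\label{eq:round}
\bar c_j\le c_j\le(1+\eta\chi)\bar c_j\quad\text{if }\bar c_j>0,
\qquad\qquad c_j<\gamma\quad\text{if }\bar c_j=0.
\end{equation}
Let $F=\{\bar c:c\in C,\ \wt(c)=1\}\subseteq\Gamma^m$.

\begin{definition}
A \emph{cube} is a nonempty set $A\subseteq[m]$ together with a positive \emph{level} $b\in\Gamma$, such that either
\begin{enumerate}
\item $A=\{j\}$ and $f_j=b$ for some $f\in F$, or
\item $F$ $(a,b)$-shatters $A$ for some $a\in\Gamma$ with $a<(1-\eta)b$.
\end{enumerate}
Its \emph{mass} is $b|A|$. A nonempty set $U\subseteq[m]$ is \emph{flat} if every cube contained in $U$ has mass at most $2D/|U|$.
\end{definition}

Every cube has mass at most $1$, because the words of $F$ have weight at most $1$.

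\subsection{Peeling Heavy Cubes}

\begin{lemma}\label{lem:packing}
Let $\mu\ge1/m$. If $A_1,\dots,A_p$ are disjoint cubes, each of mass at least $\mu$, then $\sum_i|A_i|\le D/\mu$.
\end{lemma}

\begin{proof}
We may assume $p\ge1$, so $\mu\le1$. Let $b_i$ be the level of $A_i$. If $|A_i|\ge2$, choose a set $C_i$ of $2^{|A_i|}$ codewords of weight $1$ whose roundings realize all of $\{a_i,b_i\}^{A_i}$, where $a_i<(1-\eta)b_i$. If $|A_i|=1$, let $C_i$ consist of one codeword of weight $1$ that rounds to $b_i$ there. We extract a witness in three steps.

\emph{Subsample.} Keep each cube independently with probability $q=\rho\mu/(400L)$, and let $R$ be the union of the kept cubes. Call $i$ \emph{good} if $A_i$ is kept and at least half of the words $c\in C_i$ satisfy
\begin{equation}\label{eq:light}
c(R\setminus A_i)\le\frac{\rho b_i|A_i|}{100L}.
\end{equation}
The left side has expectation at most $q$, and the right side is at least $4q$. Each word therefore fails with probability at most $1/4$, and more than half of them fail with probability at most $1/2$. This event is independent of whether $A_i$ is kept, so $i$ is good with probability at least $q/2$. Fix an outcome in which
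\[
M:=\sum_{i\text{ good}}|A_i|\ge\frac q2\sum_i|A_i|.
\]
From now on we consider only good indices.

\emph{Pigeonhole.} If $c\in C_i$ satisfies \eqref{eq:light}, then the set $\{j\in R\setminus A_i:c_j>\rho b_i\}$ has size at most $|A_i|/(100L)$. By \eqref{eq:params}, there are at most $2^{|A_i|/100}$ such sets. Let $H_i$ be the most frequent one, and let $C_i'$ consist of the words satisfying \eqref{eq:light} that produce it. If $|A_i|\ge2$, then
\[
|C_i'|\ge2^{|A_i|-1-|A_i|/100}\ge2^{0.49|A_i|}.
\]
By Lemma~\ref{lem:sauer}, the roundings of these words $(a_i,b_i)$-shatter a set $A_i'\subseteq A_i$ of size at least $|A_i|/10$. If $|A_i|=1$, put $A_i'=A_i$.

\emph{Delete.} Let $H=\bigcup_iH_i$, so that $|H|\le M/100$. Put $A_i''=A_i'\setminus H$, and discard every $i$ with $|A_i''|<|A_i|/100$. The remaining sets $A_i''$ have total size at least
\[
\frac M{10}-\frac M{100}-\frac M{100}\ge\frac q{25}\sum_i|A_i|.
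\]
We claim that, with the subcodes $C_i'$, they form a witness. This gives $\sum_i|A_i|\le25K/q=D/\mu$.

The off-block entries of a word in $C_i'$ are at most $\rho b_i$, because $H_i$ was deleted. By \eqref{eq:light}, their sum is at most $\rho b_i|A_i|/100\le\rho b_i|A_i''|$. If $A_i''=\{j\}$, keep only one word $c\in C_i'$ with $\bar c_j=b_i$ and raise $b_i$ to $c_j$, which preserves both bounds.

If $|A_i''|\ge2$ and $a_i>0$, the shattering condition follows from \eqref{eq:round}. If $a_i=0$, the entries that round to $a_i$ lie in $[0,\gamma)$. In part 1 we take $\gamma$ as the low level. This is allowed because $b_i\ge\mu/m\ge m^{-2}$, and hence $\gamma\le\theta b_i/2$. In part 2, every nonzero entry of a word of weight $1$ is at least $\theta/m>\gamma$. These entries are therefore exactly $0$, and the low level $0$ works without a cutoff.
\end{proof}

\begin{corollary}\label{cor:partition}
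The set $[m]$ can be partitioned into at most $L$ flat parts.
\end{corollary}

\begin{proof}
Let $V$ be the set of coordinates not yet assigned. Choose a maximal family of disjoint cubes in $V$ of mass at least $2D/|V|$. By Lemma~\ref{lem:packing}, they cover at most half of $V$. By maximality, the uncovered set $U\subseteq V$ is flat. Make $U$ a part and repeat. The process ends after at most $1+\log m\le L$ steps.
\end{proof}

\subsection{Approximating Level Sets}

\begin{lemma}\label{lem:sandwich}
Let $U$ be flat, let $t>0$, and put $d=2D/(t|U|)$. There is a family $\calX_{U,t}$ of at most $2^{2k^2L^2d}$ subsets of $U$ such that, for every $f\in F|_U$, some $X\in\calX_{U,t}$ satisfies
\[
\{f\ge t\}\subseteq X\subseteq\{f\ge(1-\eta)t\}.
\]
\end{lemma}

\begin{proof}
Let $P$ be the set of pairs $(a,b)\in\Gamma^2$ with $a<(1-\eta)t$ and $b\ge t$. For $(a,b)\in P$ and $G\subseteq F|_U$, let $s_{a,b}(G)$ be the number of subsets of $U$ that $G$ $(a,b)$-shatters. Each nonempty such subset is a cube of level at least $t$, so by flatness it has size at most $d$. Hence $1\le s_{a,b}(G)\le2^{Ld}$ whenever $G$ is nonempty.

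Write $G_{j,x}=\{g\in G:g_j=x\}$. For every $j\in U$,
\begin{equation}\label{eq:pajor}
s_{a,b}(G_{j,a})+s_{a,b}(G_{j,b})\le s_{a,b}(G).
\end{equation}
Indeed, a set $A$ shattered by either subfamily omits $j$ and is shattered by $G$. If both subfamilies shatter $A$, then $G$ also shatters $A\cup\{j\}$.

Given $f\in F|_U$, start with $G=F|_U$. As long as there are $j\in U$ and $(a,b)\in P$ with
\[
s_{a,b}(G_{j,f_j})\le\tfrac12s_{a,b}(G),
\]
pick such a $j$ and replace $G$ by $G_{j,f_j}$. Call the final family $G(f)$. The word $f$ stays in $G$, no count ever increases, and each step at least halves one of the at most $k^2$ counts. So there are at most $k^2Ld$ steps. Since $G(f)$ is determined by the pairs $(j,f_j)$ that were used, it takes at most $(mk+1)^{k^2Ld}\le2^{2k^2L^2d}$ values.

For each final family $G$, put into $\calX_{U,t}$ the set
\[
X_G=\bigcup_{g:\,G(g)=G}\{g\ge t\}.
\]
If $G(f)=G$, then clearly $\{f\ge t\}\subseteq X_G$. Suppose some $j\in X_G$ had $f_j<(1-\eta)t$. Choose $g$ with $G(g)=G$ and $g_j\ge t$. Then $(a,b)=(f_j,g_j)$ lies in $P$. By \eqref{eq:pajor}, one of $s_{a,b}(G_{j,f_j})$ and $s_{a,b}(G_{j,g_j})$ is at most $\frac12s_{a,b}(G)$. So the process for $f$ or the process for $g$ would not have stopped at $G$, a contradiction.
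\end{proof}

\subsection{Building the Sparsifier}

\begin{proof}[Proof of Theorem~\ref{thm:main}, parts 1 and 2]
Take the partition from Corollary~\ref{cor:partition}, and let $N=\lceil30k^2L^4D/\eta^2\rceil$. Start with $w=0$. From each part $U$, draw $N$ coordinates independently and uniformly, adding $|U|/N$ to $w_j$ each time $j$ is drawn. Then $\E w_j=1$ for all $j$. We also always have $w([m])=m$ and
\[
|\Supp(w)|\le LN=O\left(\frac{KL^8}{\eta^4\chi^2\rho}\right).
\]
Since $L\le3\log(m/\theta)$, this is the claimed size. It remains to prove accuracy.

\emph{Level sets.} Fix a part $U$ and a threshold $t\in\Gamma$ with $0<t\le2D/|U|$, so that $d=2D/(t|U|)\ge1$. For $X\subseteq U$, apply Lemma~\ref{lem:chernoff} to the number of draws that land in $X$, with $z=N/(tL^2|U|)$. It shows that
\begin{equation}\label{eq:conc}
\big|w(X)-|X|\big|\le\eta|X|+\frac{\eta}{tL^2}
\end{equation}
fails with probability at most $2e^{-5k^2L^2d}$. By Lemma~\ref{lem:sandwich} and a union bound, \eqref{eq:conc} holds for all such $U,t$ and all $X\in\calX_{U,t}$, except with probability $2kLe^{-3k^2L^2}\le1/m$. Assume that it does.

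Let $(u,v)$ be either $(w,\mathbf 1)$ or $(\mathbf 1,w)$. In both cases \eqref{eq:conc} gives $(1-\eta)u(X)\le v(X)+\eta/(tL^2)$. For $f\in F$, the inclusions in Lemma~\ref{lem:sandwich} then yield
\[
(1-\eta)\,u\big(U\cap\{f\ge t\}\big)\le v\big(U\cap\{f\ge(1-\eta)t\}\big)+\frac\eta{tL^2}.
\]
This also holds for $t>2D/|U|$, since flatness applied to singleton cubes makes the left side $0$. Summing over the at most $L$ parts, we get for every positive $t\in\Gamma$ that
\begin{equation}\label{eq:level}
(1-\eta)\,u\big(\{f\ge t\}\big)\le v\big(\{f\ge(1-\eta)t\}\big)+\frac\eta{tL}.
\end{equation}
In fact \eqref{eq:level} holds for every real $t\in[\gamma,1]$. Raising $t$ to the next grid point leaves the left side unchanged and does not increase the right side, and beyond the last grid point the left side is $0$.

\emph{Integration.} We have $\langle u,f\rangle=\int_0^1u(\{f\ge t\})\,dt$, and the interval $[0,\gamma]$ contributes at most $m\gamma$ to this integral. Integrating \eqref{eq:level} over $[\gamma,1]$, and using $\int_\gamma^1dt/t\le L$, gives
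\[
(1-\eta)\big(\langle u,f\rangle-m\gamma\big)\le\frac{\langle v,f\rangle}{1-\eta}+\eta.
\]
Now let $c\in C$ have weight $1$ and take $f=\bar c$. By \eqref{eq:round}, $(1-\eta)c_j-\gamma\le f_j\le c_j$ for all $j$. Substituting these bounds and using $2m\gamma\le\eta$, we obtain
\[
(1-\eta)^3\langle u,c\rangle\le\langle v,c\rangle+2\eta.
\]
Since $\langle\mathbf 1,c\rangle=1$ and $\eta\le1/10$, the two choices of $(u,v)$ give
\[
1-5\eta\le\langle w,c\rangle\le\frac{1+2\eta}{1-3\eta}\le1+10\eta.
\]
As $10\eta\le\eps$, scaling shows that $w$ is a $(1\pm\eps)$-sparsifier of $C$.
\end{proof}

\section{Showing That a Correction Is Necessary}

The code below is close to a block-diagonal union of Boolean cubes. Two perturbations hide this structure from $\CVNRD_0$. The zeros inside each block become tiny numbers of very different sizes, which rules out large blocks in a witness. The zeros outside it become $1/\sqrt m$, which rules out having many small blocks.

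\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Split $[m]$ into $r$ groups $V_1,\dots,V_r$ of size $r$. For $i\in[r]$ and $B\subseteq V_i$, define
\[
c^{i,B}_j=\begin{cases}1&\text{if }j\in B,\\ 4^{-j}/r&\text{if }j\in V_i\setminus B,\\ 1/r&\text{if }j\notin V_i.\end{cases}
\]
Let $C$ consist of all positive multiples of these words.

\emph{Sparsifiers are large.} Suppose $T=\Supp(w)$ has size at most $m/2$. Then $B=V_i\setminus T$ has size at least $r/2$ for some $i$. The words $c^{i,\emptyset}$ and $c^{i,B}$ agree on $T$, so $w$ reports the same weight for both. But
\[
\wt(c^{i,\emptyset})\le r\qquad\text{and}\qquad\wt(c^{i,B})\ge r-1+r/2\ge5r/4.
\]
Since $\frac9{10}\cdot\frac54>\frac{11}{10}$, the vector $w$ is not a $(1\pm\frac1{10})$-sparsifier.

\emph{Witnesses are small.} Consider a witness of size $\ell\ge1$ with $\theta=0$. Two positive numbers in the same window differ by a factor of at most $1+\eta\chi\le2$. The low window lies strictly below the high one, since $(1+\eta\chi)(1-\eta)<1$. On the other hand, unequal entries of a word $\lambda c^{i,B}$ differ by a factor of at least $4$, and the only values that can occur twice in it are $\lambda$ and $\lambda/r$.

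Consequently, if this word is high on two coordinates and low on two others, then the high entries equal $\lambda$ and the low entries equal $\lambda/r$. So the high pair lies in one group, and the low pair lies outside that group. Suppose a block contained four coordinates $j_1,j_2,j_3,j_4$. The pattern that is high only on $j_1,j_2$ puts these two in the same group. The pattern that is high only on $j_1,j_3$ puts $j_1$ and $j_2$ in different groups. Hence every block has size at most $3$.

Take any block $A$, with level $b$, and a word $\lambda c^{i,B}$ in its subcode that is high on $A$. Then $b\le\lambda$. At least $\ell-r-3$ coordinates of the witness lie outside $A\cup V_i$, and the word equals $\lambda/r$ on each of them. The bound on the off-block sum gives
\[
(\ell-r-3)\,\lambda/r\le\rho b|A|\le3\lambda,
\]
so $\ell\le4r+3$.
\end{proof}

This code satisfies the hypothesis of part 2 of Theorem~\ref{thm:main} with $\log(1/\theta)=O(m)$. A polynomial dependence on $\log(1/\theta)$ in that bound therefore cannot be avoided.

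\end{document}
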